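# How Much Can a Violation-Count Penalty Speed Up User Association? Nearly Tight Bounds for Arbitrary Fixed Sets of Feasible Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much a penalty that counts violating users can shorten the search for a user association, compared with a fixed penalty. Wei, Xu, Mao and Chen proposed such a penalty for clustered federated learning. In our model, $B$ base stations with $R$ resource blocks each must serve as many of $U$ users as possible. The set of feasible links is unknown, arbitrary and fixed, and a noiseless penalty is the only information about it. We count trials, not computation. If the penalty saturates at $L$ violations, every deterministic learner needs $UB/L$ trials in the worst case. We construct one that uses at most $UB/L+O(N\log^{15}N)$ trials, where $N=U+BR$. For $U=BR$ and $B\ge2$, the optimal worst-case number is $UB/\min\{L,B\}$ up to factors polylogarithmic in $U$, even with randomization. In this case, counting violations gains a factor of $B$, up to the same factors. In graph terms, a maximum bipartite matching can be found with a nearly linear number of OR queries, each of which is itself a matching.

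## 1 Introduction

Clustered federated learning (CFL) over a cellular network requires the base stations (BSs) to decide which users they serve. When this decision is left to multi-agent reinforcement learning (MARL), many of the joint actions tried are invalid, and the agents discover this through a penalty. The usual penalty is one large constant. Wei et al. [1] replaced it by $10^3\Phi^2$, where $\Phi$ is the number of violating users, and measured convergence up to 25% faster with 4 BSs and 12 users. This raises two questions. First, how large is the gain for the best possible learner? Second, does the gain survive when the pattern of feasible links is too rich to be learned quickly?

Count feedback has been studied under the name of permutation Mastermind [2]–[6], where the hidden graph is one perfect matching with $n$ edges. The authors in [2] found this matching with $O(n\log n)$ guesses, and [3] improved the constant. The work in [4] reached the same order without adaptivity. In [5], $O(n)$ guesses were shown to suffice when guesses may repeat colors, and [6] announced an optimal solution without repetition. Quadratic lower bounds are known for local guesses [7] and single-edge queries [8]. However, the strategies in [2]–[6] reconstruct the hidden graph. An arbitrary graph carries $n^2$ bits, so reconstruction takes $\Theta(n^2/\log n)$ counts, with the upper bound given by coin weighing [9].

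Other works find a maximum matching without reconstructing the graph. The closest is that of Blikstad et al. [10]. They used cutting planes to show that $n\,\mathrm{polylog}\,n$ OR queries suffice, where a query asks whether an arbitrary set of vertex pairs contains an edge. AND queries, which correspond to a fixed penalty, are needed in quadratic number [10]. However, one trial tests only one link per user, so simulating even a star-shaped OR query can take $n$ trials. To our knowledge, no nearly linear bound was known for arbitrary graphs when every query must be a matching.

This work proves such a bound and uses it to measure the value of the penalty in [1]. For a fixed link set and noiseless feedback, our contributions are:

- We give a deterministic learner that finds a largest valid association in $UB/L+O(N\log^{15}N)$ trials when the penalty saturates at $L$ violations. It needs no assumption on the degrees or structure of the link set. Computation between trials is not charged.
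- We show that deterministic learners cannot improve the term $UB/L$, even by a constant factor. For $U=BR$ and $B\ge2$, the whole bound is optimal up to polylogarithmic factors among randomized learners.
- In the same regime, we show that exploration which ignores earlier penalties needs $\Omega(UB/\log U)$ trials. Such exploration gains at most a logarithmic factor from the count.

We borrow several ideas. Cutting at the centroid comes from [10]. Measuring edge lengths in a vertex order derived from an expander hierarchy comes from the flow algorithm of [11], and rerouting through added hubs comes from [12]. We use the cut-matching game [13] in both directions and with dummy edges, as in [14], [15]. The main new step is the waiting-time argument of Lemma 3, which solves flow problems on a hidden graph by testing matchings. The lower bounds are elementary and in the spirit of [7], [8], [16].

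Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 constructs and analyzes the learner. Section 5 concludes.

## 2 System Model and Problem Formulation

### 2.1 Actions and Penalties

There are $U$ users and $B$ BSs, and each BS has $R$ resource blocks. An unknown set $G$ of user–BS links is *feasible*, meaning that these links meet the rate requirement. A joint action is any set $a$ of links.

A user *violates* if it is selected by more than one BS, by a BS that selects more than $R$ users, or over a link outside $G$. Unselected users do not violate. (We count the rate requirement because the text of [1] describes its penalized constraint (11c) in this way.) Let $\Phi(a)$ be the number of violating users. The action is *valid* if $\Phi(a)=0$.

In one *trial*, the learner plays an action and observes

$$\min\{\Phi(a),L\},\qquad L\in\{1,\dots,U\}. \tag{1}$$

The fixed penalty corresponds to $L=1$, and the penalty of [1] corresponds to $L=U$.

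This model isolates what the penalty teaches. We assume that the feasibility of a link depends neither on time nor on the other links in use. We also assume that the state and the training loss reveal nothing about $G$. Under these assumptions, the MARL agents of [1] together form one randomized learner. Every $G$ arises in the channel model of [1]: give blocked links gain zero and all others a common gain, and set the required rate to the rate under full interference.

### 2.2 Problem Formulation

The empty action is valid, so a meaningful goal must ask for participation. We require the learner to output a valid action that serves as many users as possible.

Let $T_{\rm det}(L)$ be the least worst-case number of trials of a deterministic learner that succeeds for every $G$. Define $T_{\rm rand}(L)\le T_{\rm det}(L)$ likewise for randomized learners that succeed with probability at least $2/3$ for every $G$. Logarithms are to base 2.

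Two obstacles stand in the way of a nearly linear bound. First, a trial returns at most $\log(U+1)$ bits, so most feasible links may have to remain unknown. Second, augmenting paths can be long, and exploring them one user at a time can cost $B$ trials per user.

## 3 Analysis of the Required Number of Trials

The *conflict-free part* of an action consists of the links whose user is selected once and whose BS selects at most $R$ users. Then $\Phi(a)$ equals a number determined by $a$ plus the number of infeasible links in this part.

**Theorem 1.** *For all $U,B,R,L$, we have $T_{\rm det}(L)\ge UB/L$. If $U=BR$ and $B\ge2$, then*

$$T_{\rm rand}(L)\ge\max\left\{\frac{UB}{120L},\ \frac{U\log B}{6\log(L+1)}\right\}. \tag{2}$$

*Bound (2) holds even if it is promised that all users can be served.*

**Proof.** The feedback (1) can be computed by inspecting the conflict-free links in a fixed order, stopping once $L$ infeasible links have been seen.

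Run a deterministic learner on $G=\emptyset$. If it uses fewer than $UB/L$ trials, some link is never inspected. Making this the only feasible link changes the correct output but none of the feedback. This proves the first claim.

For (2), let $G$ be a uniformly random assignment of exactly $R$ users to each BS. The number $A$ of such assignments satisfies

$$A=\frac{U!}{(R!)^B}\ge (B/e)^U,\qquad A\ge(B!)^R\ge B^{U/2}.$$

Fix the learner's randomness so that it succeeds on at least $2A/3$ assignments within $T$ trials. Different assignments require different outputs. Hence $(L+1)^T\ge\frac23B^{U/2}\ge B^{U/6}$, which gives the second term.

Next, inspect the links of each trial as above, and then those of the output. When a link is inspected for the first time, record 1 if it is feasible and 0 otherwise. On success, the record has exactly $U$ ones and at most $TL$ zeros. Even after padding with zeros, it determines $G$ by replaying the learner. Therefore

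$$\left(\frac{e(TL+U)}U\right)^U\ge\binom{TL+U}{U}\ge\frac23\left(\frac Be\right)^U.$$

Since $U\ge2$, this gives $TL\ge U(B/10-1)$, which implies the first term for $B\ge20$. For $B<20$, the second term is at least $U/(6L)\ge UB/(120L)$. ∎

For a single hidden matching, non-adaptive guesses are nearly optimal [4]. The indexing argument of [16] shows that this fails for general link sets.

**Proposition 1.** *Let $U=BR$ and $B\ge2$. Suppose that a learner chooses its actions independently of earlier feedback and succeeds with probability at least $2/3$ for every $G$. Then it needs $\Omega(UB/\log U)$ trials, for every $L$.*

**Proof.** Put $m=\lfloor B/2\rfloor$. Take $m$ main BSs, $m$ spare BSs, $mR$ tied users and $mR$ free users. Link $R$ tied users to each main BS and $R$ free users to each spare BS, using each user once. Add a uniformly random set $Z$ of links between free users and main BSs. Finally, choose a uniform pair $(i,b)$ of a free user and a main BS. Delete the spare link of $i$ and the link of the first user tied to $b$.

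It is always possible to serve $2mR-2$ users. One more can be served exactly when $(i,b)\in Z$, so a correct output reveals this bit.

Fix the learner's randomness so that it succeeds with probability at least $2/3$. For each of its $T$ trials, count the links of $Z$ in the conflict-free part. These counts and $(i,b)$ determine all feedback. Thus the counts allow the $m^2R$ independent bits of $Z$ to be predicted with average error at most $1/3$. Fano's inequality gives $T\log(U+1)=\Omega(m^2R)=\Omega(UB)$. ∎

## 4 Order-Guided Cutting-Plane Association

**Theorem 2.** *For all $U,B,R,L$, with $N=U+BR$,*

$$T_{\rm det}(L)\le \frac{UB}{L}+O(N\log^{15}N).$$

The learner orders the vertices so that all links not yet excluded point forward. Each vertex has few short links, so short links can be tested quickly. The learner then improves the order until flows can be routed with small total length.

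We use two published results.

**Fact 1** (Grünbaum [17]). *A closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.*

**Fact 2** (cut-matching game [13]). *Let $m$ be even. In each round, a cut player bisects a set of $m$ tokens, and an opponent names a perfect matching between the halves. The cut player can ensure that, after $O(\log^2m)$ rounds, every set of $x\le m/2$ tokens has at least $x/2$ matched pairs with exactly one end in it, counted with multiplicity.*

The strategy in [13] is randomized. A deterministic winning strategy exists because the game is finite and has perfect information.

Set

$$\ell=\lceil\log N\rceil,\quad g=c_0\ell^2,\quad q=96g\ell,\quad Q=4q\ell,\quad \eta=\frac1{288g}. \tag{3}$$

Here $c_0$ is an absolute integer constant, large enough that $g$ rounds suffice in Fact 2 whenever $m\le qN$.

### 4.1 Components of the Algorithm

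*1) Probes.* Replace each BS by $R$ *slots*, and let $\mathcal V$ be the set of the $N$ users and slots. A *cell* is a pair $(u,v)$ of a user and a slot. From now on, $G$ denotes the set of cells whose link is feasible. Our goal is a maximum matching of $G$.

A *probe* names a matching $P$ of cells. It is a *miss* if $P\cap G=\emptyset$. Otherwise it is a *hit* and returns one cell of $P\cap G$. Let $H$ be the set of cells returned so far, and let $\bar G$ be the set of cells that have not appeared in a miss. Both sets are known, and $H\subseteq G\subseteq\bar G$.

**Lemma 1.** *A procedure with $m$ misses and $h$ hits can be run in at most $UB/L+m+h(1+\ell)$ trials.*

**Proof.** A probe corresponds to a conflict-free action. Drop the links already recorded as infeasible, and play the others in batches of $L$, the last batch possibly smaller. The feedback is then an exact count.

If all users of a batch violate, record its links as infeasible. Otherwise, find a feasible link by bisection in at most $\ell$ more trials and end the probe. Over the whole run, at most $UB/L$ batches consist of $L$ infeasible links. Each probe has at most one other batch. ∎

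Procedures on disjoint vertex sets can run *in parallel* by taking the union of their next probes. A miss advances all of them, and a hit advances the one that owns the returned cell. The number of misses is then at most the largest individual number, and the hits add up.

*2) Layouts.* Fix a matching $M\subseteq H$. A *layout* consists of:

- a bijection $\tau:\mathcal V\to\{1,\dots,N\}$ with $\tau(u)<\tau(v)$ for every $(u,v)\in\bar G$;
- a partition of $M$ into a set of *loose* edges and some *groups*.

The *length* of a cell of $\bar G$ is $w(u,v)=\tau(v)-\tau(u)$. The *span* of a group is the number of positions in the shortest interval containing all its endpoints. Lemmas 2–5 assume a layout whose spans sum to at most $\ell N$.

*3) Networks.* An edge or cell is *inside* $C\subseteq\mathcal V$ if both its ends are in $C$. For $E\in\{H,\bar G\}$, the network $\mathcal N_E(C)$ has the vertices of $C$ and the following:

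- a *cell arc* $u\to v$ of infinite capacity for each $(u,v)\in E$ inside $C$;
- a *return arc* $v\to u$ of capacity $Q$ for each $(u,v)\in M$ inside $C$;
- a *hub* for each group $Z$ with an edge inside $C$.

Let $Y_{Z,C}$ be the set of slots of the edges of $Z$ inside $C$. The hub of $Z$ is joined to each of these slots by two opposite arcs of capacity 1.

A set $S\subseteq C$ is *$E$-closed in $C$* if no cell arc leaves it. Let $\partial_C(S)$ count the return arcs leaving $S$, and put $\mu(Y,S)=\min\{|Y\cap S|,|Y\setminus S|\}$. When each hub is placed on its cheaper side, the capacity leaving a closed set is

$$c_C(S)=Q\,\partial_C(S)+\sum_Z\mu(Y_{Z,C},S). \tag{4}$$

Unions and intersections of closed sets are closed. An arc leaving the union or intersection of two sets leaves one of them. Hence $c_C$ is subadditive under both operations.

*4) Demands.* A *demand* adds a source $s$, a sink $t$, and arcs from $s$ to $C$ and from $C$ to $t$. Their capacities are integers summing to at most $QN$. The learner can compute two values:

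- $\overline F$, the maximum flow value in $\mathcal N_{\bar G}(C)$;
- $\underline F$, the maximum flow value in $\mathcal N_H(C)$ after the capacities of the hub arcs are doubled.

### 4.2 Procedure of the Algorithm

We first show that hubs make flows short, following the rerouting idea of [12].

**Lemma 2.** *Suppose that $k$ loose edges lie inside $C$ and that $k\le\lambda\le\overline F$. With hub capacities doubled, $\mathcal N_{\bar G}(C)$ has a flow $f$ of value $\lambda$ such that*

$$\sum_{\text{cells }e}f(e)w(e)\le4Q\ell N\lambda. \tag{5}$$

**Proof.** Decompose a flow of value $\lambda$ into simple paths, discarding cycles. For each path, treat the groups one after another.

Suppose that the current walk uses $m>2Q$ return arcs of a group $Z$, with tails $v_1,\dots,v_m$ in order. Choose $j$ uniformly in $\{1,\dots,Q\}$, and replace the portion from $v_j$ to $v_{m+1-j}$ by the two arcs through the hub of $Z$. When all groups have been treated, erase cycles. Let $f$ be the expectation of the resulting flow.

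Only hub arcs gain flow. A hub arc at slot $v$ is added with probability at most $1/Q$, and only to paths that originally used the return arc at $v$. It therefore gains at most one unit, so $f$ is feasible.

Each final path uses at most $2Q$ return arcs of each group and visits each hub at most once. Its total forward movement in $\tau$ exceeds its total backward movement by less than $N$. The groups cause backward movement of at most $(2Q+1)\ell N$ per path. Each loose return arc causes at most $N$, and these arcs carry at most $Qk$ units in total. Thus the sum in (5) is at most

$$\lambda N\bigl(1+(2Q+1)\ell\bigr)+QkN\le4Q\ell N\lambda. \qquad ∎$$

The next lemma is the only place where probes are made.

**Lemma 3.** *Fix $C$ and a demand. Suppose that $k$ loose edges lie inside $C$, and let $\lambda\ge\max\{k,1\}$. Using probes inside $C$, with $O(N\ell^8)$ misses and $O(|C|\ell)$ hits, the learner can reach a state in which*

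$$\underline F>(1-2\eta)\lambda\qquad\text{or}\qquad\overline F<\lambda.$$

**Proof.** Give each vertex of $C$ and each hub a coordinate in $[0,1]$. There are $d\le2|C|$ coordinates. Set $y_s=1$ and $y_t=0$, and define

$$\Gamma(y)=\sum_{x\to x'}\mathrm{cap}(x,x')\,(y_x-y_{x'})_+ .$$

The sum runs over all arcs of finite capacity, with hub capacities doubled. The function $\Gamma$ is convex and at most $2QN$. Consider the convex set

$$K=\{y:\ \Gamma(y)\le(1-\eta)\lambda,\ \ y_u\le y_v\text{ for all }(u,v)\in H\text{ inside }C\}.$$

*Volume.* The learner stops as soon as $\underline F>(1-2\eta)\lambda$. Until then, the indicator $y^0$ of the source side of a minimum cut lies in $K$ and has $\Gamma(y^0)\le(1-2\eta)\lambda$.

Let $\mathcal X$ be the box in which user coordinates lie in $[0,\frac12]$ and all others lie in $[\frac12,1]$. Its points satisfy every cell constraint. For $\delta=\eta/(2QN)$, convexity gives $(1-\delta)y^0+\delta\mathcal X\subseteq K$. So $K$ has volume at least $(\delta/2)^d$ until the learner stops.

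*Rounds.* At the start of a round, let $y$ be the centroid of $K$. Call a cell $(u,v)\in\bar G$ inside $C$ *active* if $y_u>y_v$. Class $j$ consists of the cells with $2^j\le w<2^{j+1}$.

For $j=0,\dots,\ell-1$, probe a maximal matching among the active cells of class $j$. After a hit, abandon the round and update $K$. A round with no hit is *complete*. The learner also stops after $r=\lfloor8Q\ell N/\eta\rfloor+1$ complete rounds.

By Fact 1, a hit multiplies the volume of $K$ by at most $1-1/e$. There are therefore $h=O(d\log(2/\delta))=O(|C|\ell)$ hits. The number of misses is at most $\ell(r+h)=O(N\ell^8)$.

*Waiting time.* Let $e$ be a cell of class $j$ that is still in $\bar G$ at the end. Consider a complete round in which $e$ is active. By maximality, the probe of class $j$ contains a cell sharing an endpoint with $e$, and that cell leaves $\bar G$ forever. Each endpoint has at most $2^j$ cells of class $j$. Hence $e$ is active in at most $2w(e)$ complete rounds, however the centroid moves.

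*Conclusion.* Suppose that $r$ rounds are complete and $\overline F\ge\lambda$. Apply Lemma 2 to the final $\bar G$ to obtain $f$. For the centroid $y$ of any complete round, flow conservation gives

$$\lambda=\sum_{x\to x'}f(x,x')(y_x-y_{x'})\le\Gamma(y)+\sum_{e\text{ active}}f(e).$$

The active cells thus carry at least $\eta\lambda$ units in each such round. Summing over these rounds yields

$$r\eta\lambda\le2\sum_ef(e)w(e)\le8Q\ell N\lambda,$$

which contradicts the choice of $r$. ∎

Combining Lemma 3 with the cut-matching game, the learner can either split a vertex set cheaply or turn most of its loose edges into a group.

**Lemma 4.** *Let $Y$ be the set of slots of the $k\ge1$ loose edges inside $C$. Using probes inside $C$, with $O(N\ell^{10})$ misses and $O(|C|\ell^3)$ hits, the learner finds one of the following:*

*(a) a set $S$, $\bar G$-closed in $C$, with $\mu(Y,S)\ge\eta k/2$ and $Q\,\partial_C(S)\le q\,\mu(Y,S)$;*

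*(b) a set $Y'\subseteq Y$ with $|Y'|\ge3k/4$ such that $\mu(Y',S)\le c_C(S)/(2\ell)$ for every $S$ that is $H$-closed in $C$.*

**Proof.** See the Appendix.

**Lemma 5.** *With $O(N\ell^{13})$ misses and $O(N\ell^6)$ hits, a layout can be replaced by one with at most half as many loose edges. The total span grows by at most $N$. For every $S$ that is $H$-closed in $\mathcal V$ at the end, $c_{\mathcal V}(S)$ grows by a factor of at most $1+1/(2\ell)$.*

**Proof.** Let $k_0$ be the number of loose edges. Keep the old layout fixed, and maintain an ordered partition of $\mathcal V$, starting with one part. A part with no loose edge inside it is finished.

In each stage, apply Lemma 4 to all unfinished parts in parallel. In case (b), the part is finished. In case (a), replace $C$ by $C\setminus S$ followed by $S$. Each new part contains at most a $1-\eta/2$ fraction of the loose edges inside $C$. There are thus $O(\ell/\eta)=O(\ell^3)$ stages, which gives the probe bounds.

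*New order.* Order the vertices by part, and within a part by the old order. Each splitting set is $\bar G$-closed and is placed second, so all cells of $\bar G$ still point forward.

*Separated edges.* Since $M\subseteq\bar G$, a split separates exactly $\partial_C(S)\le(q/Q)\mu(Y,S)$ edges of $M$. Charge $q/Q$ to each slot of $Y$ on the side containing fewer of them. After a charge, the number of loose edges inside that slot's part has at least halved. Each slot is therefore charged at most $\ell$ times, and at most $q\ell k_0/Q=k_0/4$ edges are separated in all.

*New groups.* For each final part $C$ and old group $Z$, the edges of $Z$ inside $C$ form a group, if there are any. If $C$ ended in case (b), the edges with slots in $Y'$ form one more group. All remaining edges become loose. These are the separated edges and at most $k_0/4$ others.

*Span.* Let $I$ be the vertex set of the interval of an old group. Each set $I\cap C$ is consecutive in the new order, so the pieces of that group have total span at most $|I|$. The additional groups lie in distinct parts and have total span at most $N$.

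*Cuts.* If $S$ is $H$-closed in $\mathcal V$, then $S\cap C$ is $H$-closed in $C$, also for every earlier value of $H$. Splitting a group or removing edges from it cannot increase the sum in (4). By (b), the additional groups contribute at most

$$\frac1{2\ell}\sum_Cc_C(S\cap C)\le\frac{c_{\mathcal V}(S)}{2\ell},$$

where both sides refer to the old layout. ∎

Algorithm 1 puts these steps together.

> **Algorithm 1: Order-guided cutting-plane association**
>
> 1. Let $H=\emptyset$, let $\bar G$ contain all cells, and let $D=2^\ell$.
> 2. While $D\ge1$:
>    - (i) Let $M$ be a maximum matching of $H$. Place all users before all slots, and declare every edge of $M$ loose.
>    - (ii) Apply Lemma 5 until no edge is loose.
>    - (iii) Join $s$ to each unmatched user, and each unmatched slot to $t$, with capacity $Q$. Apply Lemma 3 with $C=\mathcal V$ and $\lambda=QD$.
>    - (iv) If $\overline F<\lambda$, halve $D$.
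> 3. Output a maximum matching of $H$.

### 4.3 Correctness, Complexity, and Implementation

**Proof of Theorem 2.** Since $|M|\le N/2$, step (ii) applies Lemma 5 at most $\ell$ times. The total span therefore stays at most $\ell N$, as required. Since $(1+\frac1{2\ell})^\ell<2$, the final layout satisfies

$$c_{\mathcal V}(S)\le2Q\,\partial_{\mathcal V}(S)\quad\text{for every $H$-closed }S. \tag{6}$$

Let $\nu(E)$ be the maximum size of a matching in $E$. A set $S$ is $E$-closed exactly when the users outside $S$ and the slots in $S$ form a vertex cover of $E$. Without hubs, the corresponding cut in step (iii) has capacity $Q$ times the excess of this cover's size over $|M|$. By König's theorem, the minimum cut without hubs has capacity $Q(\nu(E)-|M|)$.

Adding hubs cannot decrease a flow value. By (6), doubled hubs increase the capacity of an $H$-closed cut by a factor of at most 4. Consequently,

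$$\overline F\ge Q(\nu(G)-|M|),\qquad \underline F\le4Q(\nu(H)-|M|). \tag{7}$$

If $\overline F<QD$, then (7) gives $\nu(G)-\nu(H)<D$. Hence the inequality $\nu(G)-\nu(H)<2D$, which holds initially, survives each halving of $D$. At the end $D=1/2$, so the output is a maximum matching of $G$.

If $D$ is not halved, Lemma 3 gives $\underline F>QD/2$, and (7) gives $\nu(H)>|M|+D/8$. Each value of $D$ therefore lasts for at most 17 passes through the loop.

In total there are $O(\ell)$ passes and $O(\ell^2)$ applications of Lemma 5. They make $O(N\ell^{15})$ misses and $O(N\ell^8)$ hits. Lemma 1 converts these into the claimed number of trials. ∎

Theorems 1 and 2, with the trivial bound $T_{\rm det}(1)\le UB$, give the value of the penalty.

**Corollary 1.** *Let $U=BR$ and $B\ge2$, and let $T$ denote either $T_{\rm det}$ or $T_{\rm rand}$. Then $T(L)$ equals $UB/\min\{L,B\}$ up to factors polylogarithmic in $U$. If $L=o(B/\log^{15}U)$, then $T_{\rm det}(L)=(1+o(1))\,UB/L$. The gain of the violation count over the fixed penalty satisfies*

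$$\Omega\!\left(\frac{B}{\log^{15}U}\right)\le\frac{T(1)}{T(U)}\le O\!\left(\frac{B\log U}{\log B}\right).$$

The simulation in Lemma 1 only asks whether a batch contains a feasible link. Taking $R=1$ and $U=B=L=n$ gives the following restricted-query version of the result in [10].

**Corollary 2.** *A maximum matching in any bipartite graph with $n$ vertices on each side can be found deterministically with $O(n\log^{15}(2n))$ OR queries, each of which is a matching.*

Algorithm 1 is deterministic and depends only on the shared penalty. Each BS can therefore run its own copy and play its own part of each action, with no further messages. We do not claim polynomial running time, since the algorithm uses exact centroids and exhaustive searches. The large logarithmic factor also makes Theorem 2 an asymptotic statement, with no practical consequence for a network as small as the one simulated in [1].

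## 5 Conclusions

We have determined, up to polylogarithmic factors, the value of counting violations in user association with a fixed link set and noiseless feedback. When $U=BR$ and $B\ge2$, a fixed penalty requires order $UB$ trials, whereas the count reduces the worst case over all link sets to nearly order $U$. Distinguishing more than $B$ violations gives at most a polylogarithmic further gain. Without adaptive exploration, the count gains at most a logarithmic factor. The exact logarithmic factor, noisy penalties, and feasibility that depends on interference are left open.

## Appendix: Proof of Lemma 4

Write $c=c_C$. Place $q$ tokens on each slot of $Y$, and put $p=qk/2$. A token belongs to a vertex set if its slot does. Play $g$ rounds of the game in Fact 2, using the winning strategy of the cut player.

Suppose that the cut player names the bisection $(A,A')$. Give each token of $A$ a unit arc from $s$, and each token of $A'$ a unit arc to $t$. Apply Lemma 3 with $\lambda=(1-\eta)p\ge k$. Then apply it again with $A$ and $A'$ exchanged. There are at most $2g$ applications in all, which gives the probe bounds.

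*Case 1: some application ends with $\overline F<\lambda$.* By symmetry, assume that $A$ is on the source side. A minimum cut gives a $\bar G$-closed set $S$ with

$$|A\setminus S|+|A'\cap S|+c(S)<(1-\eta)p.$$

Equivalently, $|A\cap S|-|A'\cap S|>\eta p+c(S)$. The left side also equals $|A'\setminus S|-|A\setminus S|$, so it is at most $q\,\mu(Y,S)$. Both inequalities in (a) follow, and the procedure ends.

*Case 2: every application ends with $\underline F>(1-2\eta)\lambda\ge(1-3\eta)p$.* In each round, decompose an integral maximum flow for the first demand into paths. This matches all but at most $3\eta p$ tokens of $A$ to tokens of $A'$. Complete it arbitrarily to a directed perfect matching $\pi$ from $A$ to $A'$. Obtain $\pi'$ from $A'$ to $A$ in the same way. Give $\pi$ to the cut player as the opponent's move.

Let $S$ be $H$-closed in $C$ at the end of the game. At most $2c(S)$ paths of either flow start in $S$ and end outside it. Hence each of $\pi$ and $\pi'$ has at most $2c(S)+3\eta p$ pairs leaving $S$.

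Their union is a permutation of the tokens, so equally many of its pairs enter and leave $S$. Thus at most $3(2c(S)+3\eta p)$ pairs of $\pi$ cross $S$ in either direction. Summing over the rounds and applying Fact 2 gives

$$\frac q2\,\mu(Y,S)\le3g\bigl(2c(S)+3\eta p\bigr).$$

By (3), this is

$$\mu(Y,S)\le\frac{c(S)}{8\ell}+\frac k{32}\quad\text{for every $H$-closed }S. \tag{8}$$

It remains to remove the additive term, which needs no probes. Start with $J=\emptyset$. While some $H$-closed set $S$ satisfies

$$|Y\cap S|\le k/2\quad\text{and}\quad|(Y\cap S)\setminus J|>\frac{c(S)}{2\ell},$$

replace $J$ by $J\cup S$. The process ends because $Y\cap J$ grows at each step. We claim that throughout,

$$\frac{c(J)}{2\ell}\le|Y\cap J|\le\frac k8.$$

The first inequality is preserved by subadditivity. For the second, immediately after a step we have $|Y\cap J|\le5k/8$, and hence $\mu(Y,J)\ge|Y\cap J|/2$. Applying (8) to $J$ gives

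$$\frac{|Y\cap J|}2\le\frac{|Y\cap J|}4+\frac k{32},$$

which proves the claim.

Symmetrically, start with $J'=C$. While some $H$-closed set $S$ satisfies

$$|Y\setminus S|\le k/2\quad\text{and}\quad|(Y\cap J')\setminus S|>\frac{c(S)}{2\ell},$$

replace $J'$ by $J'\cap S$. The same argument, with $|Y\setminus J'|$ in place of $|Y\cap J|$, gives $|Y\setminus J'|\le k/8$.

Put $Y'=(Y\cap J')\setminus J$, so that $|Y'|\ge3k/4$. Every $H$-closed set $S$ has $|Y\cap S|\le k/2$ or $|Y\setminus S|\le k/2$. The corresponding stopping condition yields $\mu(Y',S)\le c(S)/(2\ell)$, which is (b). ∎
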